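# Complexity Characterization of Interval Quadratic Programming on Storage Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We classify the difficulty of computing the exact upper and lower limits of an optimal schedule when each demand is known only up to an interval. The schedule is the unique minimizer of a separable convex quadratic cost over lossless, capacitated flows in a fixed connected network with energy stores. The horizon is part of the input, whose bit length is $N$. Every network falls into one of three classes. With at most one store, the limits are computable in polynomial time. With exactly two stores joined by a bridge, they are computable in time $N^{O(\log^4N)}$, but not in time $N^{o(\log N)}$ unless the exponential time hypothesis fails. For every other network, the problem is NP-hard. Hardness already occurs for one generator and two batteries with time-invariant costs and power limits. The algorithms do not require the optimal solution to be monotone.**

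## I. Introduction

An operator who plans from an interval forecast of demand needs to know how much of each generator, line and battery the optimal schedule may use. Ishizaki, Koike, Ramdani and Imura [1] posed this as the problem of finding the exact range of each coordinate of the minimizer of a quadratic program. They gave sufficient conditions for the minimizer to be monotone, so that each limit is attained at a known vertex of the demand box. They applied these to one generator and one aggregated battery, and left more general constraints open. The approach was developed further for day-ahead dispatch [2] and for the state of charge [3].

In this paper, we ask for which systems the exact limits can be computed efficiently by any method. We answer this for every fixed connected network with lossless flows, bounds and separable convex quadratic costs. Let $N$ be the input length.

1. With at most one store, the problem is solvable in polynomial time.
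2. With exactly two stores joined by a bridge, it is solvable in time $N^{O(\log^4N)}$. Time $N^{o(\log N)}$ is impossible under the exponential time hypothesis (ETH), even with one uncertain demand.
3. In all other cases it is NP-hard. This includes the model of [1] with a second battery.

The algorithms rest on two structural results. First, the optimal flows in any given period can be reproduced by a demand that switches between its lower and upper limits only a bounded number of times along the time axis. Second, a time interval with fixed demands admits only quasi-polynomially many patterns of active constraints, whatever happens outside it.

Monotone dependence in convex network flows was studied by Granot and Veinott [4] and used for robust optimization in [5]. Our maximum principle is of that kind. For unrestricted networks, Disser and Skutella [6] showed that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. The worst optimal *value* under interval capacities is NP-hard to compute on series-parallel graphs [7], while a related worst-case problem for gas networks is polynomial on a cycle [8]. To our knowledge, neither the classification above nor an exact subexponential algorithm for two stores was known.

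Several techniques have earlier origins. Our planarity argument is a nonlinear use of the sign properties of circular planar networks [9]. The halving argument in Lemma 4(b) follows Gusfield's bound for parametric shortest paths, and the recursion in Lemma 5 resembles Carstensen's lower bound for that problem; see [10] for both. Applying a program and then undoing it is a device familiar from Barrington's theorem [11].

Section II formulates the problem. Section III gives the algorithms and the lower bound for two adjacent stores. Section IV treats scheduling with two batteries and completes the classification, and Section V concludes. Two combinatorial lemmas are proved in the Appendix.

*Notation.* We write $s_+:=\max\{s,0\}$. A *bridge* is an edge whose deletion disconnects a graph. Piecewise affine functions are continuous and have finitely many pieces. We use ETH [12] in the form that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$.

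## II. Problem Formulation

A *layout* is a connected simple graph $H$ of buses and lines, together with a set $S$ of buses called *stores*. For a horizon $T$, form a network with a ground node $o$ and a node $v_t$ for each bus $v$ and period $t=1,\dots,T$. The *links of period $t$* are

- $o\to v_t$ for each bus $v$ (generation),
- $u_t\to v_t$ for each line $uv$, arbitrarily oriented (transmission),
- $s_t\to s_{t+1}$ for each $s\in S$, if $t<T$ (stored energy).

Each link carries a finite, possibly empty, set of parallel arcs. Parallel arcs describe several units or piecewise quadratic costs. With $x_e$ the flow on arc $e$, consider

$$x^*(d)=\arg\min_x J(x)\quad\text{s.t.}\quad Ax=d,\quad l\le x\le u,\tag{1}$$

where $J(x):=\frac12x^{\mathsf T}Qx-p^{\mathsf T}x$ and $Q=\mathrm{diag}(q_e)$ with $q_e\ge0$. Here $(Ax)_v$ is the inflow minus the outflow at node $v\ne o$, and the bounds may be infinite. Initial and terminal energies enter as demands.

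The demand $d$ lies in a bounded box $[\underline d,\overline d]$. We assume throughout that (1) is feasible on this box and that the arcs with $q_e=0$ contain no undirected cycle. Then $Q$ is positive definite on $\ker A$, and $x^*(d)$ is unique.

*Problem 1:* Fix a layout. Given $T$, rational data for (1) and for the box, a period $\tau$, and a rational vector $c$ supported on the arcs of period $\tau$, find

$$\max\{c^{\mathsf T}x^*(d):d\in[\underline d,\overline d]\}.$$

Signed unit vectors $c$ give the upper and lower limits sought in [1]. We denote the binary input length by $N$. Constants, including those in exponents, may depend on the layout.

*Definition 1:* A layout is of *type I* if $|S|\le1$. It is of *type II* if $S=\{a,b\}$ and $ab$ is a bridge of $H$. Otherwise it is of *type III*.

Vertices of the box do not suffice even for type I. Take one period and a triangle $u,v,w$, with generators at $u,v$ and a single demand $d\in[0,10]$ at $w$. Let $p=0$, let $q_e=3$ on $v\to w$ and $q_e=1$ elsewhere, and let the only bound be a capacity of $5$ on $u\to w$. The optimal flow from $v$ to $u$ is $\min\{d/7,(10-d)/3\}$. It vanishes at both endpoints and equals $1$ at $d=7$.

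## III. Complexity Characterization for One Store and Two Adjacent Stores

### A. Reduction to Block Demands

Call an instance *regular* if every $q_e$ is positive and every link carries an arc with no finite bound.

*Lemma 1:* For each layout, Problem 1 reduces in polynomial time to regular instances.

*Proof:* Let $R$ denote quantities of the form $2^{\mathrm{poly}(N)}$. For each choice of active bounds, the Karush-Kuhn-Tucker (KKT) condition is a linear system of polynomial size in $d$, $x$ and the multiplier $\theta$ of $Ax=d$. On each of these polyhedra, $x$ is determined by $d$ and hence bounded. Thus the answer is a rational number of polynomial size, and $\|x^*(d)\|\le R$. Given $x^*$, the conditions on $\theta$ are bounds on differences $\theta_v-\theta_w$, where $\theta_o=0$. We may therefore take $\|\theta\|\le R$.

Add $\varepsilon\in(0,1]$ to every $q_e$, and add to every link an unbounded arc with cost $w_e^2/(2\varepsilon)$. Let $(x^*+\xi,w)$ be the new optimum, so that $A\xi=-Bw$ for the incidence matrix $B$ of the new arcs. The KKT condition gives

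$$J(x^*+\xi)-J(x^*)\ge\tfrac12\xi^{\mathsf T}Q\xi-\theta^{\mathsf T}Bw.$$

Comparing with the feasible point $(x^*,0)$, we obtain

$$\tfrac12\xi^{\mathsf T}Q\xi+\frac{\|w\|^2}{4\varepsilon}\le\varepsilon\|B^{\mathsf T}\theta\|^2+\frac\varepsilon2\|x^*\|^2.$$

The rational matrix $Q+A^{\mathsf T}A$ is positive definite, with least eigenvalue at least $1/R$. Hence $\|\xi\|^2\le R\varepsilon$ uniformly in $d$. For a sufficiently small $\varepsilon$ of polynomial bit length, continued fractions recover the original answer from the new one. ∎

In a regular instance, the KKT condition says that the flow on an arc $e$ from $w$ to $v$ is $(\theta_v-\theta_w+p_e)/q_e$, clipped to $[l_e,u_e]$. We call $\theta_v$ the *price* at $v$. The total flow on a link is an increasing piecewise affine bijection of the price difference, called the *law* of the link.

The balance equations are the stationarity conditions of a strongly convex function of the prices, so they have a unique solution. For two solutions, their differences satisfy

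$$\Delta d_v=\sum_{w}\gamma_{vw}(\Delta\theta_v-\Delta\theta_w),\qquad\gamma_{vw}>0,\tag{2}$$

where $w$ runs over the neighbors of $v$, including $o$. Evaluating (2) where $\Delta\theta$ is extremal gives the following maximum principle.

- **(M1)** Every connected component of $\{v:\Delta\theta_v>0\}$ contains a node with $\Delta d_v>0$. The same holds with both signs reversed.
- **(M2)** $\max_v|\Delta\theta_v|\le\max_v|\Delta d_v|/\gamma_{vo}$.

These statements remain true when some prices are held fixed and the balance equations at those nodes are dropped. For (M2), it suffices that $\gamma_{vo}>0$ and that the other coefficients are nonnegative.

For type II, deleting the bridge leaves two areas. A *site* is the copy of one area in one period. For type I, we may assume $|S|=1$, and a site is the copy of $H$ in one period. Apart from the ground, a site meets the rest of the network only at its store node.

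Periods $\tau$ and, if present, $\tau+1$ form the *core*. The earlier periods form one *wing* and the later periods another. Number the sites of a wing $1,\dots,m$ by moving away from the core along store $a$ and, for type II, returning along store $b$. For $0\le\alpha\le\beta\le m$, the *block demand* $d[\alpha,\beta]$ assigns to node $v$ of site $k$ the value

$$\underline d_v+\mathrm{length}\big([k-1,k]\cap[\alpha,\beta]\big)\,(\overline d_v-\underline d_v).$$

All but at most two sites of the wing are then entirely at their lower limits or entirely at their upper limits.

*Proposition 1:* Consider a regular instance of type I or II. For every $d$ in the box, there is a demand that equals $d$ on the core, is a block demand on each wing, and yields the same prices on the core.

*Proof:* Hold the core prices fixed and treat each wing separately. Let $v_1,\dots,v_m$ be its store nodes. Let $f$ and $g$ be the prices at $v_1$ and $v_m$ as functions of the wing demand, with values $f^*,g^*$ at $d$. By (M1) and (M2), they are nondecreasing and continuous. For type I, $f$ determines the flow exchanged with the core, so the intermediate value theorem applied to $d[0,\beta]$ proves the claim. For type II, we must match both $f^*$ and $g^*$.

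We first show that if $f=f^*$ at $d[0,\beta]$, then $g\le g^*$ there. Let $\Delta$ denote the change from $d$ to $d[0,\beta]$. There is an index $k$ such that $\Delta d\ge0$ on the sites before $k$ and $\Delta d\le0$ on those after $k$.

Suppose that $\Delta\theta_{v_m}>0$. By (M1), the positive component of $v_m$ meets a site $i\le k$, and hence contains $v_i$. Since $\Delta\theta_{v_1}=0$, we have $i>1$, so $\Delta d\ge0$ on site 1. The node $v_1$ is adjacent to $v_m$, and therefore (2) forces it to have a negative neighbor. By (M1), the negative component of this neighbor meets a site $j\ge k$, and hence contains $v_j$. The signs imply $1<i<j<m$.

We have found disjoint paths from $v_m$ to $v_i$ and from $v_1$ to $v_j$. Simple paths between store nodes that avoid $o$ use only store nodes. These nodes form a planar ladder with $v_1,\dots,v_m$ in order on its outer boundary, so such paths cannot exist. Thus $g\le g^*$. Reversing all signs shows that $f=f^*$ at $d[\alpha,m]$ implies $g\ge g^*$.

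Now put $\alpha=(1-s)rm$ and $\beta=\alpha+sm$ for $(r,s)\in[0,1]^2$. For fixed $r$, the demand increases from $\underline d$ to $\overline d$ with $s$. The compact set $\{(r,s):f=f^*\}$ thus has a nonempty interval as its fiber over every $r$, and so it is connected. On this set, $g\le g^*$ at $r=0$ and $g\ge g^*$ at $r=1$. Hence $g=g^*$ at one of its points. ∎

Proposition 1 leaves at most two free parameters per wing. This alone gives no efficient algorithm, since one parameter can already produce exponentially many active sets in general networks [6].

### B. Number of Active Patterns

A *shear system* transforms a state $y=(a,b,i,j)\in\mathbb R^4$ by $n$ steps of the following five kinds:

$$\begin{gathered}i\leftarrow i+h(a),\qquad j\leftarrow j+h(b),\qquad(i,j)\leftarrow\big(i+h(a-b),\,j-h(a-b)\big),\\ a\leftarrow a+h(i),\qquad b\leftarrow b+h(j).\end{gathered}\tag{3}$$

Any five consecutive steps include all five kinds. Each step has its own continuous strictly increasing function $h$, and a partition of $\mathbb R$ into at most $M$ intervals on which $h$ is affine. We assume $M\ge n\ge2$. Later, $a,b$ will be the prices at the stores and $i,j$ the stored energies. A *reduced* system has $b=j=0$ and uses only the first and fourth kinds.

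Every step is invertible and preserves its own argument. Reversing time and negating $(i,j)$ gives another shear system.

The *letter* of a trajectory at a step is the index, counted from the left, of the interval containing the argument. A *window* is a run of consecutive steps, together with the states before and after them. The letters on a window form a *word*. The *cell* of a word is the set of trajectories on that window having that word. Cells are convex, and we consider only words with nonempty cells.

A *chord* is a difference of two trajectories. It obeys (3) with each $h$ replaced by multiplication by a positive number. Consequently, for chords, the cones

$$\mathcal U:=\{a\ge0\ge b,\ i\ge0\ge j\},\qquad\mathcal V:=\{a\ge0\ge b,\ i\le0\le j\}$$

are invariant in forward and backward time, respectively. A chord is *coherent* on a window if none of its states lies in $\pm\mathcal U\cup\pm\mathcal V$. Equivalently, every state satisfies $ab>0$ or $ij>0$. Put

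$$P:=a+b,\qquad I:=i+j.$$

A coherent chord never has $P=I=0$.

*Lemma 2:* In a shear system, the following hold.

(i) Suppose that a nonzero chord annihilates one of $a,b,a-b,i,j$ at the first state of a window, and one of them at the last state. Then it is coherent after 15 steps are removed from each end.

(ii) If a coherent chord has $P\ge0$ and $I\ge0$ at some state, both inequalities hold at all later states. From that state on, either inequality, once strict, stays strict.

(iii) If a coherent chord has $I\ge0$ at some state and $I<0$ at a later one, then $I<0$ from the later state on.

*Proof:* (i) Start from a nonzero state in $\mathcal U$. After five steps we have $a-b>0$, after five more $i>0>j$, and after five more $a>0>b$. All five forms are then nonzero forever. The same holds for $-\mathcal U$, and for $\pm\mathcal V$ in reversed time.

(ii) The first three kinds of step preserve $a$ and $b$. If $ab>0$, then $a,b>0$, so $I$ does not decrease. Otherwise $ij>0$ before and after the step. Both $i$ and $j$ are positive before it, and one of $i,j,i+j$ is preserved, so both are positive after it.

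The last two kinds preserve $i$ and $j$. If $ij>0$, then $P$ increases. Otherwise $ab>0$ before and after the step. One of the positive numbers $a,b$ is preserved, so both stay positive.

(iii) A step at which $I$ passes from nonnegative to negative preserves $P$, and $P<0$ there by (ii). Apply (ii) to the negative of the chord. ∎

*Lemma 3:* Let $\mathcal W$ be a set of words on one window of a shear system or a reduced system. Suppose that, for any two words and any state index, some chord between their cells lies in $\pm\mathcal U\cup\pm\mathcal V$ at that index. Then $|\mathcal W|\le(M^2+1)^3$.

*Proof:* Encode a word by the at most $M^2$ bits "the letter at step $k$ exceeds $r$". Suppose that four bits take all 16 joint values on $\mathcal W$. They must belong to distinct steps $k_1<k_2<k_3<k_4$.

Each argument in (3) has a fixed weak sign on $\mathcal U$, and likewise on $\mathcal V$. A chord in $\pm\mathcal U$ just after step $k_2$ therefore excludes two fixed patterns among the four possible differences $(\pm1,\pm1)$ of the last two bits. A chord in $\pm\mathcal V$ there does the same for the first two bits. But we can choose two words that differ in all four bits with any prescribed signs, violating both alternatives.

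Thus no four bits take all joint values. By the Sauer-Shelah lemma [13], a set of binary vectors of length $m$ with this property has at most $\sum_{r\le3}\binom mr\le(m+1)^3$ elements. ∎

*Proposition 2:* A shear system has at most $M^{O(\log^4n)}$ words. A reduced system has at most $M^{O(1)}$ words.

*Proof:* In a reduced system, every state has $ab=ij=0$, so Lemma 3 applies directly.

For a shear system, start with the family of all words. We repeatedly replace the current family $\mathcal W$ by a family $\mathcal W'$ consisting of restrictions of some of its words to one subwindow. Measure size by $\mu(\mathcal W):=\log_M(M+|\mathcal W|)$. We use three operations, the first two from Lemma 4 in the Appendix.

- *Branching* selects a step and a threshold, and keeps the prefixes that have continuations on both sides of the threshold. It can also be applied to suffixes. Here $\mu(\mathcal W)=O(\mu(\mathcal W'))$.
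- *Sweeping* takes any linear order on $\mathcal W$, selects a cut of this order and a subwindow, and keeps the subwords that occur on both sides of the cut. Here $\mu(\mathcal W)=O(\mu(\mathcal W')\log n)$.
- *Trimming* removes 15 steps from each end. It merges at most $M^{30}$ words into one, so $\mu(\mathcal W)=O(\mu(\mathcal W'))$.

It suffices to reach $\mu=O(1)$ with four sweeps and a bounded number of other operations. If a family has at most one word or its window has fewer than 40 steps, we stop.

We establish the following three properties in turn. Each is inherited by all later families.

- **(O)** At every state index, there is a value of $I$ attained in every cell.
- **(D−)** For every ordered pair of words $w,w'$, some chord in $\mathrm{cell}(w)-\mathrm{cell}(w')$ has $P\ge0$ and $I\le0$ at all states.
- **(D+)** The same holds with $P\ge0$ and $I\ge0$.

*Step 1: coherent representatives.* Branch on prefixes, and let $\kappa$ be the interval endpoint corresponding to the threshold. Each retained cell contains two trajectories whose last states put the next argument on opposite sides of $\kappa$. A convex combination of them is a representative for which this argument equals $\kappa$.

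Next branch on suffixes, and take convex combinations of these representatives in the same way. This is possible because a step preserves its argument. The new representatives all agree in one of the five forms at the first state, and in one at the last state. Trim, and keep one representative for each remaining word. By Lemma 2(i), the difference of any two is coherent.

*Step 2: property (O).* Order the representatives by $I$ at the first state, and sweep. Each new word $w$ has a representative $y_w^-$ from before the cut and a representative $y_w^+$ from after it. Every chord $y_w^+-y_{w'}^-$ is coherent on the old window and starts with $I\ge0$. By Lemma 2(iii),

$$\text{once }I(y_w^+)<I(y_{w'}^-),\text{ this holds at all later states.}\tag{4}$$

Write $w\prec w'$ if at some state of the new window, called a witness, both representatives of $w$ have smaller $I$ than both representatives of $w'$. We claim that a chain $w_0\prec\dots\prec w_r$ satisfies $I(y_{w_0}^+)<I(y_{w_r}^-)$ from its latest witness on.

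Let that witness belong to $w_s\prec w_{s+1}$. Induction on $r$, applied to the two remaining parts of the chain, gives at this state

$$I(y_{w_0}^+)\le\max_\pm I(y_{w_s}^\pm)<\min_\pm I(y_{w_{s+1}}^\pm)\le I(y_{w_r}^-).$$

Now (4) proves the claim. It follows that $\prec$ has no cycle. Indeed, rotate a cycle so that its closing relation $w_r\prec w_0$ has the latest witness. The claim contradicts that relation.

Extend $\prec$ to a linear order and sweep again. Given two resulting words $u,u'$, choose a word $w$ after the cut that restricts to $u$, and a word $w'$ before the cut that restricts to $u'$. Since $w\not\prec w'$, the range of $I$ on $\mathrm{cell}(u)$ is at no state entirely below its range on $\mathrm{cell}(u')$. The same holds with $u,u'$ exchanged. These ranges are finitely many pairwise intersecting intervals, so they have a common point. This is (O).

*Step 3: properties (D−) and (D+).* Repeat Step 1. By (O), all trajectories used in the first branching can be chosen with the same value of $I$ at the state that will be last after trimming. Convex combinations preserve this condition. Differences of representatives are therefore coherent and end with $I=0$ and $P\ne0$.

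Order the representatives by their final value of $P$. By Lemma 2(ii) in reversed time, a later representative minus an earlier one has $P>0$ and $I\le0$ throughout. A sweep now gives (D−), since every retained word has representatives on both sides of the cut. The same procedure in reversed time gives (D+) with a fourth sweep.

*Step 4: conclusion.* Fix two remaining words and a state index. By (D−) and (D+), the image of the difference of their cells under $(P,I)$ meets all four closed quadrants. It is convex, so it contains the origin. The corresponding chord has $a=-b$ and $i=-j$ at that index, and thus lies in $\pm\mathcal U\cup\pm\mathcal V$. Lemma 3 gives $\mu=O(1)$. ∎

### C. Exact Computation of the Limits

*Theorem 1:* For each fixed layout, Problem 1 can be solved exactly in time $N^{O(1)}$ for type I, and in time $N^{O(\log^4N)}$ for type II.

*Proof:* By Lemma 1, assume regularity. The price differences at which the arcs of a link reach their bounds divide $\mathbb R$ into half-open intervals. A *regime* of a set of links chooses one such interval for each link. Since the layout is fixed, one period has $N^{O(1)}$ regimes.

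By Proposition 1, we may restrict the wings to block demands. Enumerate the $O(T^4)$ choices of sites containing the block endpoints. Call a period *special* if it contains one of these sites, belongs to the core, or is the first or last period. Let the demands in the at most eight special periods range over their whole intervals. The other periods form at most seven stretches, in which all demands are fixed.

Consider a site in a stretch. The price $s$ at its store node determines its other prices. Let $h(s)$ be the inflow to the store node from the ground and from within the site, minus the demand at that node. When $s$ increases, (2) at a node of largest increase shows that no other price in the site increases by more. Hence $h$ is strictly increasing, and it is continuous by (M2). Each regime of the links inside the site, including its generation links, is described by a linear system. It therefore occurs on an interval of $s$, on which $h$ is affine.

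For type II, let $a,b$ be the prices at the two store nodes of a period, and let $i,j$ be the incoming stored energies. The two sites and the bridge give the first three steps of (3), which produce the outgoing energies. The inverse laws of the storage links give the last two steps, which produce the next prices. Thus a stretch is a shear system with $M=N^{O(1)}$, and its word determines its regime. For type I it is a reduced system.

List the words of each stretch by extending them one step at a time. Each extension is tested by a linear feasibility problem with weak and strict inequalities. Proposition 2 bounds every intermediate list.

Finally, choose one word for each stretch and one regime for each special period. All arc flows are then affine in the prices. Maximize $c^{\mathsf T}x$ subject to the balance equations, the demand restrictions and the closed regime intervals. This is a linear program of polynomial size. Each of its feasible points satisfies the KKT condition for some demand in the box. By Proposition 1, at least one of these programs attains the answer to Problem 1. Taking the largest value proves the theorem. ∎

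### D. Lower Bound for Two Adjacent Stores

A *program* starts with a register $z=0$ and applies gates $z\leftarrow f(z+\alpha\lambda)$. Here $f$ is nondecreasing and piecewise affine, $\alpha\in\{0,\pm1\}$, and $\lambda$ is a parameter. Lemma 5 in the Appendix shows that such programs can test satisfiability. Two stores can simulate them.

*Theorem 2:* Under ETH, Problem 1 cannot be solved in time $N^{o(\log N)}$ for any layout of type II. This holds even if only one demand is uncertain and we seek the lower limit of one stored energy.

*Proof:* Given a 3-CNF formula with $m^2$ variables, take the program of Lemma 5, with parameter range $[0,\Lambda]$. Write it as $z_1=0$ and $z_t=f_t(z_{t-1}+\alpha_t\lambda)$ for $t=2,\dots,T$. Choose a positive rational $\eta\le1/5$ such that every slope of every $\eta f_t$ is at most $1/2$. Define

$$\rho_1:=\tfrac12,\qquad\rho_t:=\rho_{t-1}-\eta^{t-1}\alpha_t\in[\tfrac14,\tfrac34],\qquad F_t(s):=\eta^tf_t(s/\eta^{t-1}).$$

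The identity $\psi_t(F_t(s)-s)=-F_t(s)$ defines a piecewise affine function $\psi_t$ on $\mathbb R$, with slopes in $[0,1]$.

For a small $\delta>0$, use the following arcs and no others.

- Store $b$ has cost-free unbounded storage arcs, so all its prices are equal. Node $b_1$ has a generator with law $s\mapsto s$ and demand $\lambda\in[0,\Lambda]$. All other demands are zero.
- The links $o\to a_t$ and $b_t\to a_t$ have laws $s\mapsto\delta^t(1-\rho_t)s$ and $s\mapsto\delta^t\rho_ts$.
- The link $a_{t-1}\to a_t$ has law $\delta^t\psi_t$. It is realized by one arc for each piece of positive slope and one arc of fixed flow.

The assumptions of Section II hold. Merge the nodes $b_t$, and consider the trial prices

$$\theta_b=\lambda,\qquad\theta_{a_t}=\rho_t\lambda+\eta^tz_t.$$

For $s=\theta_{a_{t-1}}-\rho_t\lambda$, we have $F_t(s)=\eta^tz_t$ and $\theta_{a_t}-\theta_{a_{t-1}}=F_t(s)-s$. Thus the storage link into $a_t$ carries $-\delta^t\eta^tz_t$. This cancels the combined inflow from the generator and the line. The only imbalance at $a_t$ is the flow on its outgoing storage link.

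Let $C\ge\Lambda$ bound all $|z_t|$ for $\lambda\in[0,\Lambda]$. The imbalance is at most $\delta^{t+1}C$ at $a_t$, and at most $2TC\delta$ at $b$. The generator slopes at these nodes are at least $\delta^t/4$ and $1$. By (M2), the true prices differ from the trial prices by at most $4TC\delta$. Hence the true flow on $a_{T-1}\to a_T$, divided by $\delta^T$, is within $8TC\delta$ of $-\eta^Tz_T$.

Take $\delta=\eta^T/(24TC)$. The lower limit of this flow is at most $(\delta\eta)^T/3$ if the formula is satisfiable, and at least $2(\delta\eta)^T/3$ otherwise. A suitable $C$ is obtained by bounding the gates in succession. All numbers have bit length polynomial in that of the program, so $N=2^{O(m)}$. An $N^{o(\log N)}$ algorithm would therefore decide 3-SAT in time $2^{o(m^2)}$. ∎

This construction uses time-varying piecewise quadratic storage costs, with coefficients of very different magnitudes.

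## IV. Application to Power Supply Scheduling

### A. One Generator and Two Batteries

A battery with power limits and a degradation cost is modeled as a store attached to its bus by a line. The flow on that line is the charging power. The scheduling problem of [1] is thus of type I, and Theorem 1 covers one such battery in any fixed network, including limits on its stored energy.

We now add a second battery. Let $g_t$ be the generated power and let $y_t,z_t$ be the charging powers. For $W>0$, consider

$$\min\ \frac12\sum_{t=1}^T(g_t^2+y_t^2+z_t^2)\quad\text{s.t.}\quad g_t=d_t+y_t+z_t,\quad z_t\ge0,\quad\sum_ty_t=0,\quad\sum_tz_t=\frac W3.\tag{5}$$

*Theorem 3:* Computing the upper limit of $y_1^*(d)$ in (5) over a demand box is NP-hard. Consequently, Problem 1 is NP-hard for every layout of type III.

*Proof:* The KKT condition reads $g_t+y_t=\alpha$ and $z_t=(\beta-g_t)_+$, with multipliers $\alpha,\beta$. Putting $\kappa:=2\beta-\alpha$, we obtain

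$$z_t=\frac{(\kappa-d_t)_+}3,\qquad y_t=\frac{\alpha-d_t-z_t}2,\qquad T\alpha=\sum_td_t+\frac W3,$$

where $\kappa$ is the unique solution of

$$\sum_t(\kappa-d_t)_+=W.\tag{6}$$

Take a Subset Sum instance with positive integers $w_2,\dots,w_n$ and target $W$. Let $T=12n$ and $d_1=0$. Let $d_t\in[-w_t,w_t]$ for $2\le t\le n$, and let $d_t=W$ for $t>n$. Up to a known additive constant, $2Ty_1^*$ equals

$$Y:=\sum_{t=2}^nd_t-4n\kappa_+.$$

The first term of (6) shows that $\kappa\le W$, so the terms with $t>n$ vanish. With $D:=\sum_{t=2}^n(-d_t)_+$, it follows that $W\le D+n\kappa_+$. Moreover, $d_t\le w_t-2(-d_t)_+$, with equality exactly when $d_t=\pm w_t$. Therefore

$$Y\le\sum_{t=2}^nw_t-2D-4(W-D)_+=\sum_{t=2}^nw_t-2W-2|D-W|.$$

If $Y$ attains $\sum_tw_t-2W$, then all uncertain demands are at endpoints and $D=W$, which solves Subset Sum. Conversely, given a subset with sum $W$, put its demands at their lower limits and the others at their upper limits. Then $\kappa=0$ and this value is attained.

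In a layout of type III, some two stores $a,b$ are joined by a simple path with an inner bus $v$. Indeed, either two stores are nonadjacent, or two adjacent stores have their connecting line on a cycle. Place the generator and the demands at $v$. Let the two lines of the path at $v$ carry $y_t$ towards $a$ and $z_t$ towards $b$. Put cost-free unbounded arcs on the rest of the path and on the storage links of $a$ and $b$, and put demand $W/3$ at $b_T$. Use no other arcs or demands. This instance satisfies the assumptions of Section II and is equivalent to (5). Its flow on $a_1\to a_2$ is $y_1$. ∎

### B. Classification of Layouts

Theorems 1 to 3 cover all layouts. Since ETH excludes quasi-polynomial algorithms for NP-hard problems, they give the following characterization.

*Corollary 1:* Assume ETH and fix a layout. Problem 1 is solvable in polynomial time if and only if there is at most one store. It is solvable in quasi-polynomial time if and only if the layout is of type I or II. It is NP-hard if and only if the layout is of type III.

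Type II includes two areas with a single tie line and a reservoir at each end of that line, where the reservoirs have energy limits but no separate power limits. It also includes one such reservoir and one power-limited battery at a common bus. Two power-limited batteries give type III.

## V. Conclusion

We have classified all fixed connected storage networks by the complexity of finding the exact limits of their optimal schedules. One store permits a polynomial algorithm without any monotonicity assumption. Two stores joined by a bridge give a problem that, under ETH, is neither polynomial nor NP-hard. All other layouts are NP-hard.

For type II, the optimal exponent remains undetermined between $\log N$ and $\log^4N$. Both lower bounds use binary-encoded numbers and do not rule out efficient approximation. Losses, ramp constraints and Kirchhoff's voltage law on meshed networks lie outside the model.

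## Appendix

*Lemma 4:* Let $\mathcal W$ be a set of at least two words of a common length at most $n$, with letters in $\{1,\dots,M\}$, where $M\ge n\ge2$.

(a) There are a position $k$ and a threshold $r$ such that at least $|\mathcal W|/(2M^2)$ prefixes of length $k-1$ are continued in $\mathcal W$ both by a letter at most $r$ and by a letter greater than $r$. The same holds for suffixes.

(b) For any linear order on $\mathcal W$, there are a cut of the order and a subwindow such that the number $K$ of subwords occurring on both sides of the cut satisfies $|\mathcal W|\le M^2(K+1)^{\lceil\log_2n\rceil}$.

*Proof:* (a) In the prefix tree, the sum over inner nodes of the number of children minus one equals $|\mathcal W|-1$. A node with $s$ children is split by at least $s-1$ thresholds. There are at most $M^2$ pairs $(k,r)$.

(b) Let $K$ be the maximum over all cuts and subwindows. The *life* of a subword is the interval of the order from its first occurrence to its last. At any position, at most $K+1$ subwords of a given subwindow are alive, because all but one of them occur both earlier and later.

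Let $\nu(X)$ count the subwords on a window $X$, and split $X$ into halves $X_1,X_2$. A subword on $X$ is a pair of subwords whose lives intersect, so one of them begins during the life of the other. Hence

$$\nu(X)\le(K+1)\big(\nu(X_1)+\nu(X_2)\big).$$

A single position has $\nu\le M$, and the claim follows by recursion. ∎

*Lemma 5:* Given a 3-CNF formula with $m^2$ variables and no repeated clauses, where $m\ge2$, put $\Lambda:=2^{m^2}$. In time $2^{O(m)}$, one can construct a program as in Section III-D with the following property. If the formula is satisfiable, the output is $0$ for some $\lambda\in[0,\Lambda]$. Otherwise, the output is at most $-1$ for all real $\lambda\in[0,\Lambda]$.

*Proof:* Let $B:=2^m$ and $L:=8\Lambda$. Call $\lambda$ *valid* if it is an integer in $[0,\Lambda)$, and then put $r_j:=\lambda\bmod B^j$. We construct programs $\Phi_m,\dots,\Phi_1$ such that

$$\Phi_j(z)=z+r_j\qquad\text{for valid }\lambda\text{ and }|z|\le\tfrac14.$$

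Their gates are either $z\leftarrow z\pm\lambda$ or increasing bijections of $z$ alone. Their inverses are thus programs of the same length. Start with $\Phi_m(z)=z+\lambda$.

Suppose that $\Phi_j$ is given. Let $\sigma(r)$ be an integer with $|\sigma(r)|\le\Lambda$ that depends only on the digit $\lfloor r/B^{j-1}\rfloor$. Define $f(z)=z+\sigma(r)/L$ within distance $1/4$ of each integer $r\in[0,B^j)$. Interpolate linearly, and use slope one outside. Then $f$ has $O(B)$ pieces, all with slope at least $1/2$. The program

$$\Psi(z):=L\,\Phi_j^{-1}\big(f(\Phi_j(z/L))\big)\tag{7}$$

satisfies $\Psi(z)=z+\sigma(r_j)$ for valid $\lambda$ and $|z|\le\Lambda$. Taking $\sigma(r)=-B^{j-1}\lfloor r/B^{j-1}\rfloor$, we obtain $\Phi_{j-1}:=\Psi\circ\Phi_j$. Each level triples the total number of pieces in the gates and adds $O(B)$, so all these programs have size $2^{O(m)}$.

Identify the variables with the binary digits of $\lambda$. For each variable $v$, (7) gives a program $\Psi_v$ that, for valid $\lambda$, adds $1$ if the digit is one and $-1$ otherwise. Use $\Psi_v$ for the literal $v$, and $\Psi_v^{-1}$ for its negation.

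If $\Phi_j$ moves every $z$ by at most $E_j$, then (7) moves every $z$ by at most $L(2E_j+1)$. Since we may take $E_m=\Lambda$, each literal program moves every $z$ by at most $E:=(4L)^m\Lambda$, for all real $\lambda\in[0,\Lambda]$.

Define

$$g(z):=\begin{cases}z+1,&z\le-1,\\0,&-1\le z\le0,\\2z,&0\le z\le1,\\2,&z\ge1.\end{cases}$$

Process the $O(m^6)$ clauses in turn. For each literal of a clause, apply its program and then $g$. After the last literal, apply $z\leftarrow2(E+1)(z-2)$.

Suppose that a valid $\lambda$ encodes a satisfying assignment. Within a clause entered with $z=0$, the value after each application of $g$ is $0$ until the first true literal, and $2$ from then on. Hence each clause returns $z=0$.

Now suppose that the formula is unsatisfiable, and let $\lambda\in[0,\Lambda]$ be arbitrary. Declare $v$ true exactly when $\Psi_v(0)>0$. Since $\Psi_v$ is an increasing bijection, the program of a false literal maps $(-\infty,0]$ into itself, as does $g$. Every clause is entered with $z\le0$, because $g\le2$. Some clause is false, and it returns $z\le-4(E+1)$. Each later literal, followed by $g$, raises $z$ by at most $E+1$. Thus every later clause also returns $z\le-4(E+1)$. ∎
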